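# Logarithmic Peaking in Oscillator-Based Output Regulation of Minimum Phase Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astolfi, Praly and Marconi regulate periodic minimum-phase systems of relative degree one with a high-gain feedback and a bank of $n_o$ weighted oscillators. When the frequencies are the multiples of one fixed number, one gain $\sigma$ and one domain of attraction serve for every $n_o$. We ask whether this remains true for arbitrary frequencies, and show that in general it does not. The decisive quantity is the largest number $\kappa$ of weights lying within a factor of two of each other. For smooth periodic or quasi-periodic plants with locally exponentially stable zero dynamics, and banks of bounded total weight, a gain of order $\log(2\kappa)$ secures a fixed domain of attraction. For such gains, a non-resonant exosystem and summable weights with $\kappa\to\infty$, the worst transient error from rest is $(\Lambda+o(1))\log\kappa/\sigma$, with an explicit constant $\Lambda$. The weights of the original design have $\kappa$ of order $n_o$, and in an example a gain below $\frac17\log\kappa$ allows finite escape time. Finally, we characterise the designs that keep the plant state and the input uniformly bounded at a fixed gain. A summable sequence of weights does so for all frequencies if and only if $\kappa$ stays bounded. A set of frequencies does so for all weights of bounded sum if and only if it is porous.

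**Keywords:** Nonlinear output regulation · Internal model · Peaking · Quasi-periodic signals · Porous sets

## 1 Introduction

A linear regulator that rejects a sinusoid robustly contains an oscillator at its frequency [11]. A nonlinear plant creates further harmonics, and a natural remedy is to add oscillators until the residual error is acceptable [2, 3, 12]. This is useful only if the additions do not spoil the transient. Astolfi, Praly and Marconi [1] proved such a property for periodic minimum-phase systems: with their regulator, the gain and the set of admissible initial conditions can be chosen before the number $n_o$ of oscillators.

The frequencies in [1] are $\omega_\ell=\ell\widehat\omega$, where the fixed number $\widehat\omega$ need not match the plant. In discussing their simulations, the authors observe that multiples of a single frequency may be a poor choice when the period is uncertain. Such multiples are also insufficient when several incommensurate periods are present. One may expect other frequencies to be harmless, since the Lyapunov function that gives the domain of attraction in [1] does not involve them. We therefore ask:

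*Can oscillators be added at arbitrary frequencies without raising the gain?*

The answer depends on the weights with which the oscillators enter the feedback. Let $\kappa$ be the largest number of weights in an interval $[\lambda,2\lambda)$. For the plants of Section 2, which may be quasi-periodic, and for bounded total weight, we prove the following.

- A gain $\sigma\ge C\log(2\kappa)$ gives a domain of attraction independent of the bank, and a steady-state error of order $1/\sigma$.
- The logarithm is attained. For these gains, a non-resonant exosystem and a summable sequence of weights with $\kappa\to\infty$, the worst peak of the error from rest is $(\Lambda+o(1))\log\kappa/\sigma$. Here $2\pi\Lambda$ is the sum of the amplitudes of the harmonics of the disturbance. All the weights allowed in [1] have $\log\kappa=\log n_o+O(1)$.
- A sequence of weights is safe for all frequencies exactly when $\kappa$ is bounded. A set of frequencies is safe for all weights exactly when it is porous.

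In particular, with geometric weights, quasi-periodic plants can be regulated to any accuracy at a fixed gain, without a Diophantine condition.

The technical obstacle is that the bank contracts energy but may amplify amplitudes by a factor that grows with its dimension. The proof in [1] bounds the steady state of the regulator, using the regular spacing of the frequencies. We estimate instead how much energy received before time $\tau$ can be released after time $K\tau$. This estimate survives the nonlinear feedback and yields pointwise bounds.

Section 2 states the problem. Section 3 gives the results and compares them with earlier work. Section 4 contains an example and Section 5 the conclusions. The proofs are in the Appendix.

*Notation.* We write $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $\mathrm i=\sqrt{-1}$ and $\log^+=\max\{\log,0\}$. Signals vanish for $t<0$, $\mathbf 1$ is the unit step, and $\|v\|_\tau$ is the norm of $v$ in $L^2(\tau,\infty)$. A transfer function and its convolution operator have the same symbol.

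## 2 Problem Statement

We consider
$$
\dot\theta=\nu,\qquad \dot x=f(\theta,x,e),\qquad \dot e=q(\theta,x,e)+u, \tag{1}
$$
where $\theta\in\mathbb T^d$, $x\in\mathbb R^n$ and $e,u\in\mathbb R$. Only $e$ is measured. The constant vector $\nu$ belongs to a set $\mathcal V\subset\mathbb R^d$. It is *non-resonant* if $k\cdot\nu\ne0$ for all $k\in\mathbb Z^d\setminus\{0\}$. Put $m=\lfloor d/2\rfloor+1$ and $F(\theta)=\frac{\partial f}{\partial x}(\theta,0,0)$.

**Definition 1 (Admissible plant).** The plant $(f,q,\mathcal V)$ is admissible if:

- $f$ and $q$ are $C^{m+1}$, and $f(\theta,0,0)=0$;
- there are $c_\phi,\alpha>0$ such that the transition matrix $\phi(t,\theta)$ of $\dot x=F(\theta+\nu t)x$, from time $0$ to time $t$, satisfies $|\phi(t,\theta)|\le c_\phi \exp(-\alpha t)$ for all $t\ge0$, $\theta\in\mathbb T^d$ and $\nu\in\mathcal V$.

For $d=1$ and $\mathcal V=\{2\pi/T\}$, these are the $C^2$ periodic plants of [1]. We write
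$$
q_0(\theta):=q(\theta,0,0)=\sum_{k\in\mathbb Z^d}c_k\exp(\mathrm ik\cdot\theta),\qquad
\Lambda:=\frac1{2\pi}\sum_{k\neq0}|c_k| .
$$
The sum is finite because $m>d/2$.

**Definition 2 (Bank).** A bank consists of positive weights $a_0,\dots,a_{n_o}$ and distinct positive frequencies $\omega_1,\dots,\omega_{n_o}$. Its *mass* is $\sum_\ell a_\ell$, and its *crowding number* is
$$
\kappa:=\max_{\lambda>0}\ \#\{\ell:\ \lambda\le a_\ell<2\lambda\}.
$$

**Definition 3 (Porous set).** A set $\Omega\subset(0,\infty)$ is porous if there is $\varpi\in(0,1)$ such that every interval $I$ with $0<|I|\le1$ contains an open interval of length $\varpi|I|$ disjoint from $\Omega$.

Finite unions of arithmetic progressions are porous. A set that is dense in some interval is not.

## 3 Main Results

### 3.1 The Regulator

To a bank and a gain $\sigma\ge1$ we associate the regulator of [1],
$$
\dot z=\Phi z-(\Phi+\sigma I)Me,\qquad u=-\sigma e+M^\top N(z-Me), \tag{2}
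$$
where
$$
\Phi=\operatorname{blkdiag}(0,\Phi_1,\dots,\Phi_{n_o}),\qquad
\Phi_\ell=\begin{pmatrix}0&\omega_\ell\\-\omega_\ell&0\end{pmatrix},
$$
$$
N=\operatorname{blkdiag}(a_0,a_1I_2,\dots,a_{n_o}I_2),\qquad M=(1,1,0,\dots,1,0)^\top .
$$
Our $a_\ell$ is the product $\mu n_{z\ell}$ of [1]. Let $|z|_N=\sqrt{z^\top Nz}$ and
$$
r_0:=|x(0)|+|e(0)|+|z(0)|_N .
$$
The solution with $r_0=0$ is called the *rest solution*.

**Definition 4 (Uniform family).** A family of banks is uniform if, for every admissible plant, there are $\sigma\ge1$ and $\rho,C>0$ with the following property. For every bank of the family, every $\nu\in\mathcal V$ and every $\theta(0)$, the solutions of (1), (2) with $r_0\le\rho$ exist on $[0,\infty)$ and satisfy $|x|+|e|+|u|\le C$.

### 3.2 A Sufficient Gain

**Theorem 1.** *Given an admissible plant and $\bar a>0$, there exist $C_\star\ge2$ and $\rho>0$ with the following property. Take any bank of mass at most $\bar a$ and put $L=\log(2\kappa)$. Then, for all $\sigma\ge C_\star L$ and $\nu\in\mathcal V$:*

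1) *Every solution with $r_0\le\rho$ exists and is bounded on $[0,\infty)$, and*
$$
|x(t)|+|e(t)|\le C_\star\Big(r_0+\frac L\sigma\Big),\qquad |u(t)|\le C_\star(\sigma r_0+L).
$$

2) *There are continuous functions $x_p,e_p$ on $\mathbb T^d$, with $|x_p|+|e_p|\le C_\star/\sigma$, such that $x(t)-x_p(\theta(t))\to0$ and $e(t)-e_p(\theta(t))\to0$ along all these solutions.*

3) *The Fourier coefficients of $e_p$ vanish on $\mathcal K=\{k:|k\cdot\nu|\in\{0,\omega_1,\dots,\omega_{n_o}\}\}$, and*
$$
\sup|e_p|\le\frac{C_\star}\sigma\Big(\sum_{k\notin\mathcal K}|k|^{-2m}\Big)^{1/2}.
$$

*If the frequencies are restricted to a porous set $\Omega$, the same holds with $L=1$ and constants depending also on $\Omega$.*

The logarithm appears in the transient bound only. The bound on $z$ and the speed of convergence may depend on the bank.

The last sentence of the theorem covers the frequencies $\ell\widehat\omega$ without the monotonicity conditions imposed on the weights in [1]. It also covers the harmonics of finitely many unrelated periods.

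For a quasi-periodic plant, take $a_\ell=2^{-\ell}$, so that $\kappa=1$, and let $\omega_\ell$ enumerate the positive numbers $k\cdot\nu$ in any order. Item 3 then gives
$$
\lim_{n_o\to\infty}\ \limsup_{t\to\infty}|e(t)|=0
$$
with one gain and one set of initial conditions.

### 3.3 The Exact Size of the Peak

For a sequence $(a_\ell)_{\ell\ge0}$, let $\kappa(n_o)$ be the crowding number of $a_0,\dots,a_{n_o}$.

**Theorem 2.** *Fix an admissible plant, a non-resonant $\nu\in\mathcal V$ and $\theta(0)$. Fix positive weights of finite sum $\bar a$ with $\kappa(n_o)\to\infty$, and gains $\sigma(n_o)\ge C_\star\log(2\kappa(n_o))$. Then the rest solution satisfies*
$$
\lim_{n_o\to\infty}\ \frac{\sigma(n_o)}{\log\kappa(n_o)}\ \sup_{\omega_1,\dots,\omega_{n_o}}\ \sup_{t\ge0}|e(t)|=\Lambda .
$$
*The limit is the same if the frequencies are restricted to any dense subset of $(0,\infty)$.*

The weights in [1] decrease, while $\ell^2a_\ell$ does not. Those with $n_o/\sqrt2<\ell\le n_o$ therefore lie in $[a_{n_o},2a_{n_o})$, and $n_o/4\le\kappa\le n_o+1$. Their worst peak is thus
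$$
(\Lambda+o(1))\,\frac{\log n_o}{\sigma},
$$
already for periodic plants. When $d\ge2$, the numbers $k\cdot\nu$ are dense, so this peak can be produced by oscillators that are all tuned to combination frequencies of the exosystem.

### 3.4 Uniform Designs

**Theorem 3.**

1) *Let $(a_\ell)_{\ell\ge0}$ be positive and summable. The family of all banks with weights $a_0,\dots,a_{n_o}$, for all $n_o$ and all frequencies, is uniform if and only if $\sup_{n_o}\kappa(n_o)<\infty$.*

2) *Let $\Omega\subset(0,\infty)$ and $\bar a>0$. The family of all banks with frequencies in $\Omega$ and mass at most $\bar a$ is uniform if and only if $\Omega$ is porous.*

Both conditions are already necessary for the linear plant $\dot e=\cos\theta+u$ with $\mathcal V=\mathbb R$. If the first fails, $e$ has no uniform bound at any gain. If the second fails, $|e|+|u|$ has none.

### 3.5 Literature Review

- *Harmonic internal models.* Banks of oscillators for nonlinear plants are studied in [2, 3, 12], and the robustness of harmonic rejection in [5]. Almost periodic signals are treated in [15] by a contraction certificate computed for the chosen bank, and in [17] for linear plants with infinite-dimensional regulators. Interaction between several periods in repetitive control is discussed in [13]. The closest result to ours is [1, Theorem 1]. The regulator, the coordinates (3) and the energy balance behind (4) come from that paper. We know of no earlier determination of the worst transient for arbitrary frequencies.

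- *Peaking.* In the phenomenon of Sussmann and Kokotović [18], the peak is fast and is caused by a large gain. Here it is slow and is caused by many weakly coupled oscillators. The general comparison of peak and energy gains, due to Boyd and Doyle [6], loses a factor proportional to the order.

- *Bounded analytic functions.* Landau [14] found the largest $j$-th partial sum of a power series bounded by one in the disc, which is asymptotic to $\frac1\pi\log j$. This is the origin of our constant, and Lemma 2 uses his square-root factorisation. His bound grows with time. Ours is independent of time, is governed by the weights, and holds in the nonlinear loop. The measure in (5) is a Clark measure [9].

- *Other tools.* We use incremental small gain and exponential weighting [10], an evolution semigroup [8], a splitting of scales in the spirit of [7], and the standard covering estimate for porous sets [16].

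## 4 Example

### 4.1 Linear Analysis

For $\dot e=q+u$, the transfer function from $q$ to $e$ is $S(s)/(s+\sigma)$, where $S=(1+\Theta)/2$ and $\Theta$ is all-pass (Appendix A.1). Its magnitude never exceeds that of the pure high-gain loop, so a Bode magnitude plot does not reveal the peak.

The peak comes from the phase. In Appendix B we place oscillators near the frequency of the disturbance so that $\Theta$ acts on its envelope approximately as a long delay followed by a Hilbert transform. The envelope is a step, and the Hilbert transform of a jump has a logarithmic singularity. The number of comparable weights determines how finely that singularity is resolved.

### 4.2 Finite Escape Time

Consider the admissible plant
$$
\dot x=-x+x^2+e^2,\qquad \dot e=\cos t+u .
$$
For every bank, the steady-state error is at most $1/\sigma$. If $\sigma\ge3$, the $x$-equation driven by this error leaves $[0,1/4]$ invariant and is contracting there. Hence the closed loop has an exponentially stable periodic solution. It need not be reached from rest.

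**Proposition 1.** *Fix positive summable weights with $\kappa(n_o)\to\infty$. For every large $n_o$ there are frequencies such that, for all $\sigma\in[1,\frac17\log\kappa(n_o)]$, the rest solution of this example escapes in finite time.*

The order of the gain in Theorem 1 therefore cannot be reduced.

## 5 Conclusions

For the regulator of [1], uniformity in the number of oscillators comes from the spacing of the frequencies. It extends to all porous sets of frequencies, and to arbitrary frequencies when the crowding number is bounded. For summable weights with unbounded crowding, unfavourable frequencies cost a logarithm whose leading constant is explicit.

The results are local in the initial conditions and assume a known constant high-frequency gain. They give no settling time, which may be long when the weights decay quickly. The best compromise between peak and settling time remains to be found.

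## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Put $\zeta=z-Me$, $\eta=M^\top N\zeta$ and $w=q+\eta$. Then
$$
\dot e=-\sigma e+w,\qquad \dot\zeta=\Phi\zeta-Mw,\qquad u=-\sigma e+w-q. \tag{3}
$$
We have $|\eta|\le\sqrt{\bar a}\,|\zeta|_N$. Since $N\Phi$ is skew-symmetric,
$$
\tfrac{d}{dt}|\zeta|_N^2=-2\eta w=q^2-w^2-\eta^2. \tag{4}
$$
The frequencies being distinct, $(\Phi,M^\top N)$ is observable. By (4) and LaSalle's principle, $\Phi-MM^\top N$ is Hurwitz.

For a finite positive measure $\mathfrak n$ on $\mathbb R$, let $H_{\mathfrak n}(s)=\int(s-\mathrm i\xi)^{-1}d\mathfrak n(\xi)$. If $\zeta(0)=0$, then $w=Sq$, where
$$
S=\frac1{1+H_{\mathfrak m}},\qquad
\mathfrak m=a_0\delta_0+\frac12\sum_{\ell=1}^{n_o}a_\ell(\delta_{\omega_\ell}+\delta_{-\omega_\ell}). \tag{5}
$$
The function $H_{\mathfrak m}$ has positive real part in the right half-plane and is imaginary on the imaginary axis. Thus $\Theta=2S-1$ is a finite Blaschke product, and $|S|^2\le\operatorname{Re}S\le1$ in the closed right half-plane. We set $G_\sigma(s)=\frac{\sigma}{s+\sigma}S(s)$.

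Let $Y$ be a locally bounded signal with values in a Hilbert space, continuous for $t>0$. Define
$$
\Delta_hY(t)=Y(t)-Y(t-h),\qquad A_hY(t)=\frac1h\int_t^{t+h}Y .
$$
We have $A_{2h}Y(t)-A_hY(t)=\frac1{2h}\int_{t+h}^{t+2h}\Delta_hY$ and $A_tY(t)=\frac1t\int_0^{2t}\Delta_tY$. With $h_j=2^{-j}h$, the Cauchy–Schwarz inequality gives
$$
|Y(t)-A_hY(t)|\le\sum_{j\ge1}\frac{\|\Delta_{h_j}Y\|_t}{\sqrt{h_j}},\qquad
|A_tY(t)|\le\sqrt{\frac2t}\,\|\Delta_tY\|_0 . \tag{6}
$$

### A.2 Memory of the Bank

Let $D\ge2$ and $0<\gamma\le\frac12$. A causal, time-invariant linear operator $G$ has *memory* $(D,\gamma)$ if, for all $v\in L^2$, $\tau>0$ and $K\ge1$,
$$
\|Gv\|_0\le\|v\|_0,\qquad \|Gv\|_{K\tau}\le\|v\|_\tau+(D/K)^\gamma\|v\|_0 . \tag{7}
$$
Given the first inequality, it suffices to check the second for $K\ge D$ and $v$ supported in $[0,\tau]$. The property persists when $D$ increases or $\gamma$ decreases. We use three further facts.

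(M1) Convolution with a kernel of norm at most $\lambda\exp(-\lambda t)$ has memory $(2,\frac12)$. Indeed, for $v$ supported in $[0,\tau]$ and $K\ge2$,
$$
\|Gv\|_{K\tau}^2\le\tau\|v\|_0^2\int_{(K-1)\tau}^\infty\lambda^2\exp(-2\lambda t)\,dt\le\frac{\|v\|_0^2}{4(K-1)} .
$$

(M2) The product of operators with memories $(D,\gamma)$ and $(2,\frac12)$ has memory $(2\cdot4^{1/\gamma}D,\gamma/2)$. To see this, write $K=(Dr)(2r)$ with $r\geq1$ and apply (7) twice. The two remainders add up to at most $2r^{-\gamma}\|v\|_0$.

(M3) A scalar operator keeps its memory when it acts on Hilbert-valued signals, and when it is conjugated by a pointwise unitary map $v(t)\mapsto U(t)v(t)$, with $U$ a group. In particular, $G(\cdot+\mathrm i\omega)$ has the memory of $G$.

The following lemma is proved in Appendix D.

**Lemma 1.** *For all $\sigma>0$, the operators $S$ and $G_\sigma$ have memory $(C\kappa\log(2\kappa),\frac18)$, where $C$ is an absolute constant. If the frequencies lie in a porous set $\Omega$ and the mass is at most $\bar a$, they have a memory $(D,\gamma)$ depending only on $\Omega$ and $\bar a$.*

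It is therefore enough to prove Theorem 1 with $L=\log D$. In the rest of this appendix, $C$ denotes constants depending only on the plant, $\bar a$ and $\gamma$.

### A.3 Bound on the Rest Solution

We make the loop time-invariant by treating all initial phases together. Let $\mathcal H$ be the Sobolev space $W^{m,2}(\mathbb T^d)$, scalar or vector valued, with its Hilbert norm scaled to dominate the supremum norm. Define
$$
U(t)Y=Y(\cdot-\nu t),\qquad \mathcal T(t)Y=U(t)[\phi(t,\cdot)Y].
$$
The group $U$ is unitary. Differentiating the equation for $\phi$ and using variation of constants bounds its $\theta$-derivatives of order $j\le m$ by $C(1+t)^j\exp(-\alpha t)$. So there is $\chi$, independent of $\nu$, such that $|\phi(t,\theta)|$ and the norm of $\mathcal T(t)$ are at most $\chi\frac\alpha2\exp(-\alpha t/2)$.

Let $\mathcal Z$ be convolution with $\mathcal T$, and put $\mathcal S=USU^{-1}$ and $\mathcal G=UG_\sigma U^{-1}$. By (M1) and (M3), the operators $\mathcal Z/\chi$, $\mathcal S$ and $\mathcal G$ have memory $(D,\gamma)$.

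Put $f_1=f-F(\theta)x$ and $q_1=q-q_0$. Since $m>d/2$, composition with a $C^{m+1}$ function of $(\theta,x,e)$ is a $C^1$ map on $\mathcal H$ [19, Ch. II]. Hence $f_1$ and $q_1$ define $C^1$ maps on $\mathcal H$. Both vanish at the origin, as does the derivative of $f_1$ with respect to $X$. We can thus choose $r>0$ and $L_0\ge1$ such that, on the balls $|X|,|E|\le r$,
$$
\begin{aligned}
|f_1(X,E)-f_1(X',E')|&\le\tfrac1{4\chi}\big(|X-X'|+L_0|E-E'|\big),\\
|q_1(X,E)-q_1(X',E')|&\le L_0\big(|X-X'|+L_0|E-E'|\big).
\end{aligned} \tag{8}
$$
We also arrange that (8) holds pointwise in $\theta$ for $|x|,|e|\le2r$.

Compose the maps on $\mathcal H$ with the projections onto the balls, so that (8) becomes global. The Volterra system
$$
X=\mathcal Zf_1(X,E),\qquad E=\sigma^{-1}\mathcal G\,[q_0\mathbf 1+q_1(X,E)] \tag{9}
$$
then has a unique continuous solution on $[0,\infty)$. If it stays in the balls, its value at the point $\theta(t)$ is the rest solution $(x(t),e(t))$.

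Assume $\sigma\ge4L_0^2$. Fix $h>0$ and put
$$
V(\tau)=\|\Delta_hX\|_\tau+L_0\|\Delta_hE\|_\tau,\qquad V_*=2L_0|q_0|_{\mathcal H}\sqrt h/\sigma .
$$
The operators in (9) commute with $\Delta_h$, and $\Delta_h(q_0\mathbf 1)$ is supported in $[0,h]$. The first inequality of (7) and (8) give $V(0)\le\frac12V(0)+\frac12V_*$. By causality this holds on finite intervals, where the norms are finite, and so $V(0)\le V_*$. The second inequality of (7) now gives
$$
V(K\tau)\le\tfrac12V(\tau)+(D/K)^\gamma V_*\qquad(\tau\ge h).
$$
Take $K=2^pD$ and iterate $p$ times:
$$
V\big((2^pD)^ph\big)\le3\cdot2^{-\gamma p}\,V_*\qquad(p=0,1,\dots). \tag{10}
$$
For $j\ge0$, use the largest $p$ with $p(p+\log_2D)\le j$. Each $p$ occurs for at most $2p+2+\log_2D$ values of $j$. We obtain numbers $\epsilon_j$, independent of $h$, such that
$$
V(2^jh)\le\epsilon_j\sqrt h/\sigma,\qquad \sum_j\epsilon_j\le C\log D. \tag{11}
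$$
Applying (6) with $h=t$ yields
$$
|X(t)|+|E(t)|\le C\log D/\sigma . \tag{12}
$$
For $\sigma\ge C_\star\log D$ with $C_\star$ large, the projections are therefore inactive.

Let $\mathcal O$ be $\mathcal S$ or $\mathcal G$, and write $q_1$ for the signal $q_1(X,E)$. By (7), (8) and (10), the norm $\|\Delta_h\mathcal Oq_1\|_\tau$ is at most $L_0V_*$ for all $\tau$, and at most $4L_02^{-\gamma p}V_*$ for $\tau\ge(2^pD)^{p+1}h$. Also,
$$
\|\Delta_h\mathcal O(q_0\mathbf 1)\|_{2^jh}\le|q_0|_{\mathcal H}\min\{1,(2^{-j}D)^\gamma\}\sqrt h .
$$
The same summation gives
$$
|\mathcal Oq_1(t)|\le C\log D/\sigma,\qquad |\mathcal O(q_0\mathbf 1)(t)|\le C\log D . \tag{13}
$$
With $\mathcal O=\mathcal S$, this bounds $w$ by $C\log D$. By (3) and (12), item 1 holds for the rest solution.

### A.4 The Steady State

Fix the bank and $\sigma$, and let $Y=(X,E)$. The function $G_\sigma$ is rational, stable and bounded by one on the imaginary axis. For small $\varepsilon\in(0,1]$, both $\mathcal G$ and $\mathcal Z/\chi$ therefore have gain at most $\frac32$ in the norm $\|\exp(\varepsilon t)\,\cdot\,\|_0$. The small-gain argument above, with $\frac34$ in place of $\frac12$, gives
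$$
\|\exp(\varepsilon t)\Delta_hY\|_0\le C\sqrt h\qquad(h\le1).
$$
The derivative of $A_1Y(t)$ is $\Delta_1Y(t+1)$, which is thus integrable. So $A_1Y(t)$ has a limit $Y_p=(x_p,e_p)$ in $\mathcal H$. For $t\ge1$, (6) and (11) give
$$
|Y(t)-A_1Y(t)|\le\sum_{j\ge1}\min\{C\exp(-\varepsilon t),\,\epsilon_j/\sigma\},
$$
which tends to zero. Hence $Y(t)\to Y_p$. The second inequality of (6) gives $|Y_p|=\lim|A_tY(t)|\le C/\sigma$.

Let $t\to\infty$ in (9). The $k$-th Fourier coefficient of $e_p$ equals that of $q(\cdot,x_p,e_p)$ multiplied by $G_\sigma(\mathrm ik\cdot\nu)/\sigma$. By (5) it vanishes for $k\in\mathcal K$. Item 3 follows from $|e_p|_{\mathcal H}\le C/\sigma$ and the Cauchy–Schwarz inequality.

### A.5 Other Initial Conditions

Let a tilde denote the difference between a solution and the rest solution with the same $\theta(0)$. Work on an interval $[0,t_1]$ where $|x|,|e|\le2r$, and put $\tilde V=\|\tilde x\|+L_0\|\tilde e\|$, with norms in $L^2(0,t_1)$.

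The differences satisfy (4), so $\|\tilde w\|$ and $\sup|\tilde\zeta|_N$ are at most $Cr_0+L_0\tilde V$. Moreover,
$$
\|\tilde x\|\le Cr_0+\tilde V/4,\qquad \|\tilde e\|\le Cr_0+\|\tilde w\|/\sigma .
$$
Thus $\tilde V\le Cr_0$. Variation of constants and the Cauchy–Schwarz inequality then give
$$
|\tilde x|+|\tilde e|+|\tilde\zeta|_N+|\tilde w|\le Cr_0 .
$$
If $C\rho<r$, the solution cannot leave the region, and these estimates hold on $[0,\infty)$.

The signals $\tilde x$ and $\tilde e$ are states of exponentially stable linear systems with $L^2$ inputs, so they tend to zero. Finally, $\zeta$ is bounded because $q$ is bounded and $\Phi-MM^\top N$ is Hurwitz. This proves items 1 and 2. ∎

## Appendix B. Proof of Theorem 2

Here $D=C\kappa\log(2\kappa)$ and $\gamma=\frac18$. Let $y_\omega$ and $y^\sigma_\omega$ be the step responses of $S(\cdot+\mathrm i\omega)$ and $G_\sigma(\cdot+\mathrm i\omega)$. By (9) and (13), for $\sigma\ge C_\star\log(2\kappa)$ the rest solution satisfies
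$$
\sigma e(t)=\sum_kc_k\exp(\mathrm ik\cdot\theta(t))\,y^\sigma_{k\cdot\nu}(t)+O(1), \tag{14}
$$
uniformly in $t$ and in the frequencies. For either step response $y$ and $0<h\le t$, (6) and (7) give
$$
|y(t)-A_hy(t)|\le\sum_{j\ge1}\min\{1,(2^{-j}Dh/t)^\gamma\}\le C\big(1+\log^+(Dh/t)\big). \tag{15}
$$

### B.1 Upper Bound

**Lemma 2.** *Both $|y_\omega|$ and $|y_\omega^\sigma|$ are at most $\frac1{2\pi}\log D+C$. For $\omega=0$, they are at most $\sqrt{\bar a/a_0}$.*

*Proof.* The function $y^\sigma_\omega$ is the convolution of $y=y_\omega$ with a kernel of $L^1$ norm one, so it suffices to treat $y$.

Let $h=t/D$ and $b=h^{-1}1_{[0,h]}$. By (15), $y(t)=(y*b)(t+h)+O(1)$. Since $\|y-y*b\|_0\le\|\mathbf 1-\mathbf 1*b\|_0\le\sqrt h$ and $\|b\|_0=h^{-1/2}$, we have $|y*b-y*b*b|\le1$.

Let $\psi$ be the convolution of $b$ with $s\mapsto(\pi s)^{-1/2}$. Then $\psi*\psi=\mathbf 1*b*b$, and so
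$$
y*b*b=\tfrac12\,\mathbf 1*b*b+\tfrac12\big(\Theta(\cdot+\mathrm i\omega)\psi\big)*\psi .
$$
The first term is at most $\frac12$. As $\Theta(\cdot+\mathrm i\omega)$ is a causal contraction, the modulus of the second at $t+h$ is at most $\frac12\int_0^{t+h}\psi^2$. Now $\psi^2\le4/(\pi h)$ everywhere, and $\psi(s)^2\le1/(\pi(s-h))$ for $s\ge2h$. The integral is therefore at most $(8+\log D)/\pi$.

For $\omega=0$, take $q\equiv1$ in (3). The point $\zeta^*=(-1/a_0,0,\dots,0)$ is an equilibrium, and $|\zeta-\zeta^*|_N$ does not increase from its initial value $a_0^{-1/2}$. Since $y_0=M^\top N(\zeta-\zeta^*)$, the bound follows. ∎

With (14), this shows that the upper limit in Theorem 2 is at most $\Lambda$.

### B.2 A Model of the Peak

Let $P(t)=\frac1\pi(|t-2|-1-\log|t-2|)$ for $|t-2|\le1$, and $P(t)=0$ otherwise. Put $\Theta_*(s)=s\widehat P(s)$, where $\widehat P$ is the Laplace transform. Integration by parts gives
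$$
|\Theta_*(\mathrm i\omega)|=\frac2\pi\left|\int_0^1(1-t)\frac{\sin\omega t}{t}\,dt\right|
=\frac2\pi\int_0^{|\omega|}\frac{1-\cos\xi}{\xi^2}\,d\xi\le1 .
$$
Since $P$ is integrable and supported in $[1,3]$, the function $\exp(s)\Theta_*(s)$ is $O(|s|)$ in the right half-plane. By the Phragmén–Lindelöf principle, $|\Theta_*(s)|\le\exp(-\operatorname{Re}s)$ there. For $\varphi\in\mathbb R$, define
$$
S_\varphi=\tfrac12\big(1+\exp(\mathrm i\varphi)\Theta_*\big).
$$

**Lemma 3.** *For $B\ge1$ and $\beta,\varphi\in\mathbb R$, there is a positive measure $\mathfrak n$ of mass $B$ such that, on $\operatorname{Re}s=1$,*
$$
|H_{\mathfrak n}(s)|\le\frac{CB}{|s|},\qquad
\left|\frac1{1+\mathrm i\beta+H_{\mathfrak n}(s)}-S_\varphi(s)\right|\le\frac{C|s|}{B}.
$$
*The constant depends only on a bound for $|\beta|$.*

*Proof.* The function $H_*=1/S_\varphi-1-\mathrm i\beta$ has positive real part for $\operatorname{Re}s>0$. For $\operatorname{Re}s\ge1$ it stays in a compact subset of the open right half-plane. Define $H$ by
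$$
1/H=1/H_*+s/B .
$$
Then $H$ is analytic with positive real part in the right half-plane, and $sH(s)\to B$ as $s\to+\infty$. By Nevanlinna's representation [4, Ch. 3], any such function is $H_{\mathfrak n}$ for a positive measure $\mathfrak n$ of mass $B$.

On $\operatorname{Re}s=1$ we have $|H|\le1/\operatorname{Re}(1/H_*)\le C$. The identity $sH/B=1-H/H_*$ gives the first bound. The second follows from $H_*-H=HH_*s/B$, because $H\mapsto1/(1+H)$ is 1-Lipschitz in the right half-plane. ∎

**Lemma 4.** *Let $G$ be a stable rational function, bounded by one in the right half-plane, with step response $y$. Let $B\ge2$ and $c\in\mathbb C$ with $|c|\le1$. Suppose that*
$$
|G(s)-cS_\varphi(s)|\le C_0\Big(\frac{|s|}B+\frac1{\log B}\Big)\qquad(\operatorname{Re}s=1,\ |s|\le B).
$$
*Then $A_{1/B}y(t)=\frac{c\exp(\mathrm i\varphi)}{2\pi}\log B+O(1)$ for $t\in[2,2+1/B]$, with a constant depending only on $C_0$.*

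*Proof.* Laplace inversion gives
$$
A_{1/B}y(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1}G(s)\exp(st)\,\frac{B(\exp(s/B)-1)}{s^2}\,ds .
$$
The factor multiplying $G$ is at most $C\min\{1/|s|,B/|s|^2\}$ in modulus. Replacing $G$ by $cS_\varphi$ thus changes the integral by $O(1)$. The step response of $S_\varphi$ is $\frac12(1+\exp(\mathrm i\varphi)P)$, and $A_{1/B}P(t)=\frac1\pi\log B+O(1)$ on the stated interval. ∎

### B.3 Placement of the Frequencies

**Proposition 2.** *Fix positive weights of finite sum $\bar a$ with $\kappa=\kappa(n_o)\to\infty$, and distinct positive numbers $\bar\omega_1,\dots,\bar\omega_J$. For every large $n_o$ there is a time $t_*$ with the following property. For any phases $\varphi_1,\dots,\varphi_J$, the frequencies can be chosen in any prescribed dense subset of $(0,\infty)$ so that*
$$
y^\sigma_{\bar\omega_j}(t)=\frac{\sigma}{\sigma+\mathrm i\bar\omega_j}\,\frac{\exp(\mathrm i\varphi_j)}{2\pi}\log\kappa+O(\log\log\kappa)
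$$
*uniformly for $1\le j\le J$, $\sigma\ge1$ and $t\in[t_*,t_*+\bar a^{-1}\log\kappa]$.*

*Proof.* Choose $\lambda$ so that $\kappa$ weights lie in $[\lambda,2\lambda)$, and set
$$
\varepsilon=\lambda\log\kappa,\qquad B=\kappa/\log^2\kappa,\qquad t_*=2/\varepsilon .
$$
Since $\kappa\lambda\le\bar a$, we have $\varepsilon B\le\bar a/\log\kappa$. Among these weights, select $J$ disjoint groups of $\lfloor\kappa/\log\kappa\rfloor$ indices $\ell\ge1$. The numbers $b_\ell=a_\ell/(2\varepsilon)$ in group $j$ are at most $1/\log\kappa$, and their sum $B_j$ lies in $[B/4,B]$.

For the moment, allow frequencies to coincide or vanish. Put every oscillator outside the groups at $1+\max_j\bar\omega_j$. These oscillators and the integrator contribute a term $H_0$ to $H_{\mathfrak m}$. It satisfies
$$
H_0(\mathrm i\bar\omega_j+\varepsilon s)=\mathrm i\beta_j+O(\varepsilon B)\qquad(|s|\le B),
$$
where the real numbers $\beta_j$ are bounded independently of $n_o$.

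Let $\mathfrak n_j$ be given by Lemma 3 for $(B_j,\beta_j,\varphi_j)$. Divide $[0,B_j]$ into consecutive intervals of lengths $b_\ell$, for $\ell$ in group $j$. Let $\xi_\ell$ be the quantile of $\mathfrak n_j$ at the midpoint of the $\ell$-th interval. The distribution functions of $\mathfrak n_j$ and $\mathfrak n_j'=\sum b_\ell\delta_{\xi_\ell}$ differ by at most $1/\log\kappa$. Integration by parts gives
$$
|H_{\mathfrak n_j'}-H_{\mathfrak n_j}|\le\pi/\log\kappa\qquad(\operatorname{Re}s=1). \tag{16}
$$
Set $\omega_\ell=|\bar\omega_j+\varepsilon\xi_\ell|$ in group $j$. Then
$$
H_{\mathfrak m}(s)=H_0(s)+\sum_{j=1}^J\left[H_{\mathfrak n'_j}\Big(\frac{s-\mathrm i\bar\omega_j}\varepsilon\Big)+\overline{H_{\mathfrak n'_j}\Big(\frac{\bar s-\mathrm i\bar\omega_j}\varepsilon\Big)}\right].
$$
Evaluate this at $\mathrm i\bar\omega_j+\varepsilon s$, with $\operatorname{Re}s=1$ and $|s|\le B$. One term of the sum is $H_{\mathfrak n_j'}(s)$. In all the others, the argument has real part one and modulus at least $1/(C\varepsilon)$. By Lemma 3 and (16), these terms are $O(1/\log\kappa)$. Therefore
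$$
H_{\mathfrak m}(\mathrm i\bar\omega_j+\varepsilon s)=\mathrm i\beta_j+H_{\mathfrak n_j}(s)+O(1/\log\kappa).
$$
This estimate concerns a compact subset of the open right half-plane. It survives a small perturbation that makes the frequencies distinct and puts them in the prescribed dense set.

For $\sigma\ge1$, the factor $\sigma/(\sigma+\mathrm i\bar\omega_j+\varepsilon s)$ differs from $c=\sigma/(\sigma+\mathrm i\bar\omega_j)$ by at most $\varepsilon B$. Hence Lemma 4 applies to $G_\sigma(\mathrm i\bar\omega_j+\varepsilon s)$, whose step response is $y^\sigma_{\bar\omega_j}(t/\varepsilon)$. It gives the claimed formula for $A_hy^\sigma_{\bar\omega_j}$ on $[t_*,t_*+h]$, where $h=1/(\varepsilon B)\ge\bar a^{-1}\log\kappa$.

On this interval $Dh/t\le D/B=O(\log^3\kappa)$. By (15), removing the average costs $O(\log\log\kappa)$. ∎

### B.4 End of the Proof

Choose distinct $k_1,\dots,k_J$ with $\bar\omega_j=k_j\cdot\nu>0$. These numbers are distinct by non-resonance. Apply Proposition 2 with phases that make $c_{k_j}\exp(\mathrm ik_j\cdot\theta(t_*)+\mathrm i\varphi_j)$ nonnegative.

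The terms $k_j$ and $-k_j$ in (14) are conjugate, and $\sigma(n_o)\to\infty$. Bounding all other terms by Lemma 2, we obtain
$$
\liminf_{n_o\to\infty}\frac{\sigma e(t_*)}{\log\kappa}\ge\Lambda_J-(\Lambda-\Lambda_J),\qquad
\Lambda_J=\frac1\pi\sum_{j=1}^J|c_{k_j}| .
$$
The number $\Lambda_J$ can be made arbitrarily close to $\Lambda$. ∎

### B.5 Proof of Proposition 1

In the example, $\sigma e(t)=\operatorname{Re}(\exp(\mathrm it)y_1^\sigma(t))$ for every $\sigma$. By Proposition 2 with $J=1$ and $\bar\omega_1=1$,
$$
e(t)=\frac{\log\kappa}{2\pi\sqrt{\sigma^2+1}}\big(\cos(t+\varphi_\sigma)+o(1)\big)
$$
for some phase $\varphi_\sigma$, uniformly in $\sigma\ge1$, on an interval whose length tends to infinity. For $\sigma\le\frac17\log\kappa$ and large $\kappa$, the amplitude is at least one. The mean of $e^2$ on this interval is then at least $\frac12-o(1)$.

Along the rest solution, $x\ge0$ and $\dot x\ge e^2-\frac14$. So $x$ exceeds $2$ by the end of the interval, unless it has already escaped. From then on, $\dot x\ge x^2-x$ forces escape in finite time. ∎

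## Appendix C. Proof of Theorem 3

Sufficiency follows from Theorem 1. For necessity, take $\dot x=-x$, $\dot e=\cos\theta+u$ and $\mathcal V=\mathbb R$, and fix any $\sigma\ge1$. The rest solution satisfies
$$
\sigma e=\operatorname{Re}\big(\exp(\mathrm i\theta)y^\sigma_\nu\big),\qquad
u+\sigma e+\cos\theta=\operatorname{Re}\big(\exp(\mathrm i\theta)y_\nu\big).
$$
Since $\theta(0)$ is free, uniformity requires uniform bounds on $y^\sigma_\nu$ and $y_\nu$. If the nondecreasing sequence $\kappa(n_o)$ is unbounded, Proposition 2 excludes the first. This proves item 1.

Suppose that $\Omega$ is not porous. For every $j\ge4$ there is an interval, of length $l_j\le1$ and centre $\bar\omega_j$, in which every open subinterval of length $l_j/j$ meets $\Omega$. Since $\Omega\subset(0,\infty)$, we have $\bar\omega_j\ge l_j/4$. Put $\varepsilon_j=l_j/\sqrt j$. The set $\Omega_j=(\Omega-\bar\omega_j)/\varepsilon_j$ then meets every open subinterval of $[-\sqrt j/2,\sqrt j/2]$ of length $1/\sqrt j$.

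Fix $B\ge2$, and take $\mathfrak n$ from Lemma 3 with $\beta=\varphi=0$. There are measures $\mathfrak n_j$ of mass $B$, finitely supported in $\Omega_j$, which converge weakly to $\mathfrak n$. To each atom $b\delta_\xi$ of $\mathfrak n_j$ associate an oscillator of frequency $\bar\omega_j+\varepsilon_j\xi\in\Omega$ and weight $2\varepsilon_jb$. Let $a_0=\varepsilon_j$. The mass of this bank is $(2B+1)\varepsilon_j$, which is below $\bar a$ for large $j$.

On the compact set $\{\operatorname{Re}s=1,\ |s|\le B\}$, the atoms of $\mathfrak m$ in $(-\infty,0]$ contribute $O(B\varepsilon_j/\bar\omega_j)=o(1)$ to $H_{\mathfrak m}(\mathrm i\bar\omega_j+\varepsilon_js)$. The others contribute $H_{\mathfrak n_j}(s)$, which converges uniformly to $H_{\mathfrak n}(s)$.

For large $j$, Lemma 4 thus applies to $S(\mathrm i\bar\omega_j+\varepsilon_js)$, with $c=1$ and $C_0$ independent of $B$. It gives
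$$
\sup_t|y_{\bar\omega_j}(t)|\ge\frac1{2\pi}\log B-C .
$$
As $B$ is arbitrary, the family is not uniform. ∎

## Appendix D. Proof of Lemma 1

By (M1) and (M2), it suffices to treat $S$, with exponent $\frac14$ in the first assertion. Write $Sv=v-g*v$.

On the imaginary axis, $|1-S|^2=\operatorname{Re}(1-S)$. Moreover, $s(1-S(s))\to\mathfrak m(\mathbb R)$ as $s\to\infty$. Poisson's formula therefore gives
$$
\int_{\mathbb R}|1-S(\mathrm i\omega)|^2d\omega=\pi\,\mathfrak m(\mathbb R). \tag{17}
$$
This identity and Step 2 below hold for every finitely supported positive measure.

*Step 1: reduction to a frequency average.* Let $K\ge2$ and let $v$ be supported in $[0,\tau]$. Put $R=1/\tau$, $\varepsilon=R/K$ and
$$
\Psi(\omega)=S(\varepsilon+\mathrm i\omega)-S(\mathrm i\omega),\qquad
\mathcal J=\sup_{|I|=R}\frac1R\int_I|\Psi|^2 ,
$$
the supremum being over intervals. The function $\Psi$ is the Fourier transform of $g_\varepsilon(t)=(1-\exp(-\varepsilon t))g(t)$.

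On an interval $I$ of length $R$, the Fourier transform of $v$ satisfies
$$
\sup_I|\hat v|^2\le\frac2R\int_I|\hat v|^2+2R\int_I|\hat v'|^2 .
$$
Also $\|\hat v'\|_{L^2}\le\tau\|\hat v\|_{L^2}$. Summing over a partition of $\mathbb R$ gives $\|g_\varepsilon*v\|_0^2\le4\mathcal J\|v\|_0^2$.

For $t\ge K\tau$ and $0\le t'\le\tau$, expand
$$
g(t-t')=\sum_{j\ge0}\exp(-j\varepsilon t)\,g_\varepsilon(t-t')\exp(j\varepsilon t').
$$
Here $\varepsilon t\ge1$ and $\varepsilon t'\le\frac12$. Applying the last bound to each signal $\exp(j\varepsilon t')v(t')$ and summing, we obtain
$$
\|Sv\|_{K\tau}^2\le C\mathcal J\|v\|_0^2 . \tag{18}
$$

*Step 2: a covering bound.* Write $\Theta(s)=\prod_j\frac{s-\bar\lambda_j}{s+\lambda_j}$ with $\operatorname{Re}\lambda_j>0$. Between $\mathrm i\omega$ and $\varepsilon+\mathrm i\omega$, the $j$-th factor changes by at most $2\varepsilon\operatorname{Re}\lambda_j/|\mathrm i\omega+\lambda_j|^2$. These numbers add up to $\varepsilon|\Theta'(\mathrm i\omega)|$. Hence
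$$
|\Psi(\omega)|\le\min\{1,\ \varepsilon|S'(\mathrm i\omega)|\}.
$$
On an interval free of atoms, $H_{\mathfrak m}(\mathrm i\omega)/\mathrm i$ is real and monotone. The integral of $|S'|$ over such an interval is therefore at most $\int_{\mathbb R}(1+\xi^2)^{-1}d\xi=\pi$. Consequently, if the atoms in an interval $I$ can be covered by $Q$ intervals of length at most $\varepsilon$, then
$$
\int_I|\Psi|^2\le Q\varepsilon+\pi(Q+1)\varepsilon\le5(Q+1)\varepsilon . \tag{19}
$$

*Step 3: the crowding number.* Let $I$ have length $R$ and centre $\omega_I$. Suppose first that $\mathfrak m(I)\ge KR$. For $\varepsilon'\in\{0,\varepsilon\}$, the inequality $|S|^2\le\operatorname{Re}S$ and Poisson's formula give
$$
\frac1R\int_I|S(\varepsilon'+\mathrm i\omega)|^2d\omega
\le C\operatorname{Re}S(\varepsilon'+R+\mathrm i\omega_I)
\le\frac{C}{\operatorname{Re}H_{\mathfrak m}(\varepsilon'+R+\mathrm i\omega_I)}
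\le\frac{CR}{\mathfrak m(I)} .
$$
The mean of $|\Psi|^2$ on $I$ is then at most $C/K$.

Suppose now that $\mathfrak m(I)<KR$. Write $\mathfrak m=\mathfrak m_1+\mathfrak m_2$, where $\mathfrak m_2$ collects the atoms with $a_\ell<\varepsilon$. Let $S_1,S_2$ be the corresponding functions (5). Summing over dyadic ranges of weights gives $\mathfrak m_2(\mathbb R)\le2\kappa\varepsilon$. On the imaginary axis,
$$
|S-S_1|^2\le\min\{1,|H_{\mathfrak m_2}|^2\}\le2|1-S_2|^2 .
$$
By (17), the integral of $|S-S_1|^2$ over the axis is at most $4\pi\kappa\varepsilon$. The same bound holds on $\operatorname{Re}s=\varepsilon$, because $S-S_1$ is stable and strictly proper.

The atoms of $\mathfrak m_1$ in $I$ come from weights in $[\varepsilon,2K^2\varepsilon)$, so there are at most $C\kappa\log K$ of them. Apply (19) to $S_1$ and combine the two cases:
$$
\mathcal J\le C\kappa\log K/K .
$$
Take $D=C_1\kappa\log(2\kappa)$, with $C_1$ a large absolute constant. For $K\ge D$, the factor $C\mathcal J$ in (18) is then at most $(D/K)^{1/2}$. So $S$ has memory $(D,\frac14)$.

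*Step 4: porous sets.* Fix an integer $b\ge3/\varpi$. When an interval of length at most one is cut into $b$ equal parts, one part misses $\Omega$. By iteration, if $\varepsilon\le|I|\le1$, the atoms in $I$ can be covered by $C(|I|/\varepsilon)^{1-\vartheta}$ intervals of length at most $\varepsilon$, where
$$
\vartheta=1-\frac{\log(b-1)}{\log b}\in(0,1).
$$
By (19), the mean of $|\Psi|^2$ on such an interval is at most $C(\varepsilon/|I|)^\vartheta$. There are three cases.

- If $R\le1$, this gives $\mathcal J\le CK^{-\vartheta}$.
- If $1\le R\le\sqrt K$, covering by unit intervals gives $\mathcal J\le C\varepsilon^\vartheta\le CK^{-\vartheta/2}$.
- If $R\ge\sqrt K$, then $|g_\varepsilon|\le|g|$ and (17) give $\mathcal J\le\pi\bar a/\sqrt K$.

By (18), $S$ has memory $(D,\vartheta/4)$, with $D$ depending only on $\varpi$ and $\bar a$. ∎

## References

1. Astolfi, D., Praly, L., Marconi, L.: Nonlinear robust periodic output regulation of minimum phase systems. Math. Control Signals Syst. 34 (2022). arXiv:2109.06504
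2. Astolfi, D., Praly, L., Marconi, L.: Approximate regulation for nonlinear systems in presence of periodic disturbances. In: Proc. 54th IEEE Conference on Decision and Control, 7665–7670 (2015)
3. Astolfi, D., Praly, L., Marconi, L.: Harmonic internal models for structurally robust periodic output regulation. Syst. Control Lett. 161 (2022)
4. Akhiezer, N.I.: The Classical Moment Problem. Oliver & Boyd (1965)
5. Bin, M., Astolfi, D., Marconi, L.: About robustness of control systems embedding an internal model. arXiv:2010.08794
6. Boyd, S., Doyle, J.: Comparison of peak and RMS gains for discrete-time systems. Syst. Control Lett. 9, 1–6 (1987)
7. Brezis, H., Gallouet, T.: Nonlinear Schrödinger evolution equations. Nonlinear Anal. 4, 677–681 (1980)
8. Chicone, C., Latushkin, Y.: Evolution Semigroups in Dynamical Systems and Differential Equations. AMS (1999)
9. Clark, D.N.: One dimensional perturbations of restricted shifts. J. Analyse Math. 25, 169–191 (1972)
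10. Desoer, C.A., Vidyasagar, M.: Feedback Systems: Input-Output Properties. Academic Press (1975)
11. Francis, B.A., Wonham, W.M.: The internal model principle of control theory. Automatica 12, 457–465 (1976)
12. Ghosh, J., Paden, B.: Nonlinear repetitive control. IEEE Trans. Autom. Control 45, 949–954 (2000)
13. Han, X., Spanjer, S., Hakvoort, W.B.J.: Multi-period repetitive control design in a time delay framework with application to an active vibration isolation system. arXiv:2609.24608
14. Landau, E.: Abschätzung der Koeffizientensumme einer Potenzreihe. Arch. Math. Phys. 21, 42–50 (1913)
15. Li, Y., Liu, W., Wang, G., Xie, L.: Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals. arXiv:2606.12955
16. Luukkainen, J.: Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. J. Korean Math. Soc. 35, 23–76 (1998)
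17. Paunonen, L.: Robust controllers for regular linear systems with infinite-dimensional exosystems. arXiv:1604.01501
18. Sussmann, H.J., Kokotović, P.V.: The peaking phenomenon and the global stabilization of nonlinear systems. IEEE Trans. Autom. Control 36, 424–440 (1991)
19. Valent, T.: Boundary Value Problems of Finite Elasticity. Springer (1988)
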